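\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\nn}{\mathbf{n}}

\begin{document}
\title{Disturbance Rejection for a Flexible Beam with Tip Mass by One Non-collocated Measurement: an Unknown Nonlinear Tip Force as a Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an Euler--Bernoulli beam with known tip mass whose control force is corrupted by an unknown function $v$ of the tip displacement and by an unknown disturbance. Only the bending strain at the clamped end is measured. This output has unstable zeros, and we show that for affine $v$ no causal controller rejects all smooth bounded disturbances. We then prove that a nonlinearity which is affine on no interval removes the obstruction, although it does not change the zero dynamics: two probing tones turn it into a sensor of the tip velocity. For $v$ of linear growth in a given $\sigma$-compact family of such $C^2$ functions, one time-varying controller makes the energy eventually decay at any prescribed rate. This holds for all finite-energy initial states and all disturbances whose local $C^{1,\alpha}$ norms, for some $\alpha>0$, grow at most exponentially. The gains and probing frequencies may grow without bound. The two main hypotheses are sharp. Noise-tolerant regulation to every set point requires that $v$ be affine on no interval, and for no $v\in C^2$ can all disturbances bounded in $C^1$ be rejected.
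\end{abstract}

\section{Introduction}\label{sec1}

We study the output feedback stabilization of a flexible beam that carries a tip mass, is actuated and disturbed at the tip, and is observed only at the opposite end:
\begin{equation}\label{beam}
\left\{\begin{array}{l}
w_{tt}(x,t)+w_{xxxx}(x,t)=0,\quad x\in(0,1),\ t>0,\\
w(0,t)=w_x(0,t)=w_{xx}(1,t)=0,\\
-w_{xxx}(1,t)+mw_{tt}(1,t)=u(t)+F(t),\quad F(t)=v(w(1,t))+d(t),\\
y(t)=w_{xx}(0,t).
\end{array}\right.
\end{equation}
Here $m>0$ is the known tip mass and $u$ is the control. The internal uncertainty $v:\R\to\R$ and the external disturbance $d$ are unknown. The controller receives $\tilde y=y+\nn$, where $\nn\in L^2_{loc}$ is a measurement noise. By a \emph{controller} we mean any map $\tilde y\mapsto u$ from $L^2_{loc}$ to $L^1_{loc}$ such that $u|_{(0,T)}$ depends only on $\tilde y|_{(0,T)}$, for every $T$.

The state $X=(w,w_t,w_t(1,\cdot))$ lies in $\HH=H^2_E(0,1)\times L^2(0,1)\times\R$, where $H_E^2(0,1)=\{\phi\in H^2(0,1):\phi(0)=\phi'(0)=0\}$ and $\|(\phi,g,r)\|^2=\int_0^1(|\phi''|^2+|g|^2)dx+m|r|^2$. The operator
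\begin{gather*}
A(\phi,g,r)=(g,-\phi^{(4)},\phi'''(1)/m),\\
D(A)=\{(\phi,g,r)\in(H^4\cap H^2_E)\times H^2_E\times\R:\ \phi''(1)=0,\ r=g(1)\}
\end{gather*}
is skew-adjoint with compact resolvent. Put $B=(0,0,1/m)$. For $f\in L^1_{loc}$ we call
\[
X(t)=e^{At}X(0)+\int_0^te^{A(t-s)}Bf(s)ds
\]
a \emph{motion with force $f$}. Its tip displacement $q(t)=w(1,t)$ is of class $C^1$, with $|q|\le\|X\|$, $\dot q=B^*X$ and $|\dot q|\le m^{-1/2}\|X\|$. A solution of (\ref{beam}) is a motion with force $u+v(q)+d$. For $v\in C^1$ and given $u,d\in L^1_{loc}$, there is a unique local solution, and it continues as long as it stays bounded \cite[Chapter 6]{Pazy}. It is global if $v$ has linear growth. The output is defined by a standard multiplier identity \cite{Komornik}.

\begin{proposition}\label{prop}
The map $(X(0),f)\mapsto y$ extends continuously from classical motions to a map $\HH\times L^1(0,T)\to L^2(0,T)$. With $I(t)=2\int_0^1(1-x)w_xw_tdx$, every motion satisfies
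\begin{equation}\label{mult}
\int_0^Ty^2dt=\int_0^T\!\!\int_0^1(w_t^2+3w_{xx}^2)dxdt+I(0)-I(T)\le(3T+2)\sup_{[0,T]}\|X\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
For $X(0)\in D(A)$ and $f\in C^1$, integration by parts gives $\dot I=\int_0^1(w_t^2+3w_{xx}^2)dx-y^2$. Also $|I|\le\|X\|^2$. The general case follows by density.
\end{proof}

For $F\equiv0$ the stabilization of (\ref{beam}) is well understood. Tip velocity feedback gives strong but not exponential stability \cite{Littman,Rao}, and exponential stability is recovered by also feeding back $w_{xxxt}(1,t)$ \cite{Conrad,Guo2001}. Non-collocated sensing has been of practical interest since the experiments in \cite{Cannon}. Guo, Wang and Yang \cite{Guo2008} stabilized the beam with $m=0$ from $w_{xx}(0,t)$ alone, and Mei \cite{Mei} did so for $m>0$.

For $F\not\equiv0$, the designs for this beam that we know of place a sensor at the tip \cite{Ge,Li,Mei}. Mei \cite{Mei} needs only $w(1,t)$ in addition to $w_{xx}(0,t)$. That design belongs to active disturbance rejection control (ADRC), which treats $F$ as a single ``total disturbance'' and recovers it by an infinite-dimensional estimator \cite{Feng,ZhouFeng,ZhouWeiss}. Humaloja and Paunonen \cite{Humaloja} recently developed the method for abstract systems with collocated input and output. It rests on a stable inverse of the plant. Thus one sensor suffices without disturbance and two suffice with it, and it is natural to ask whether the sensor at the tip is needed.

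There is a strong reason to expect that it is. Let $\gamma\in(\pi/2,\pi)$ solve $\tan\gamma+\tanh\gamma=0$, and put
\begin{equation}\label{zero}
\lambda=2\gamma^2,\qquad\varphi(x)=\cosh\gamma x\sin\gamma x-\sinh\gamma x\cos\gamma x .
\end{equation}
Then $\varphi^{(4)}=-\lambda^2\varphi$, $\varphi(0)=\varphi'(0)=\varphi''(0)=\varphi''(1)=0$ and $\varphi(1)>0$. So $e^{\lambda t}\varphi(x)$ is a growing motion with $y\equiv0$. Such unstable zeros are the classical obstruction to observers with unknown inputs \cite{Hautus}. Since $v$ enters together with $u$, the motions with $y\equiv0$ are the same for every $v$.

Nevertheless the answer depends on $v$. Call $v$ \emph{nowhere affine} if it is affine on no interval of positive length. \emph{For $v\in C^2(\R)$ of linear growth we prove the following. 1) If $v$ is nowhere affine, then $w_{xx}(0,t)$ alone suffices to obtain any prescribed eventual decay rate, under all $C^{1,\alpha}$ disturbances of at most exponential growth. The controller needs to know only a $\sigma$-compact family of nowhere affine functions containing $v$ (Theorem \ref{main}). 2) If $v$ is affine, no controller rejects all smooth bounded disturbances. Moreover, noise-tolerant regulation to every set point is possible if and only if $v$ is nowhere affine (Theorem \ref{neg}, Corollary \ref{iff}). 3) For no $v$ can $C^{1,\alpha}$ be replaced by $C^1$ (Theorem \ref{neg}).}

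In particular, merging $v$ and $d$ into a total disturbance can turn a solvable problem into an unsolvable one. The example simulated in \cite{Mei}, $v=\cos$ and $d(t)=\sin3t$, needs no tip sensor. With its second sensor, \cite{Mei} admits bounded measurable $d$ and uncertainties depending on the whole state. The former is impossible here by 3), and we do not treat the latter.

The idea is the following. A fast vibration of the tip is returned by the nonlinearity with the factor $v'(q(t))$. A disturbance with equicontinuous derivative cannot imitate this echo, and the echo can be read at the clamped end. A second, slower vibration gives $v''(q(t))$. The relation $\frac{d}{dt}v'(q)=v''(q)\dot q$ then yields $\dot q$ without knowledge of $v$.

Creating outputs by high-frequency injection was formalized by Combes et al.\ \cite{Combes}; see also \cite{Yi}. There the system is finite-dimensional and the new output comes from a known nonlinearity. Two-tone excitation of a cantilever is used to probe tip forces in atomic force microscopy \cite{Platz}, and the quotient giving $\dot q$ is the one-dimensional optical flow formula \cite{Horn}. We also use the power series of flatness-based beam control \cite{Fliess}, and alternating observation and control phases as in \cite{Coron}. To our knowledge, the use of an unknown matched nonlinearity to overcome unstable zeros is new.

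Section \ref{sec2} constructs the velocity estimator and the controller. Section \ref{sec3} proves convergence of the closed loop, and Section \ref{sec4} proves the converse results. Section \ref{sec5} contains concluding remarks. Two lemmas on the beam without disturbance are proved in the Appendix.

\section{Velocity estimator and controller design}\label{sec2}

We begin with the probing tones. For $\tau>0$, the solutions of $\phi^{(4)}=\tau^4\phi$ with $\phi(0)=\phi'(0)=\phi''(1)=0$ are the multiples of
\[
\phi_\tau(x)=\cosh\tau x-\cos\tau x-\frac{\cosh\tau+\cos\tau}{\sinh\tau+\sin\tau}(\sinh\tau x-\sin\tau x).
\]
Direct calculation gives
\begin{equation}\label{phi1}
\phi_\tau(1)=2\,\frac{\cosh\tau\sin\tau-\sinh\tau\cos\tau}{\sinh\tau+\sin\tau},\qquad
\phi_\tau'''(1)=-2\tau^3\,\frac{1+\cosh\tau\cos\tau}{\sinh\tau+\sin\tau},
\end{equation}
and, uniformly for $\tau\ge1$ and $x\in[0,1]$,
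\begin{equation}\label{phi2}
\begin{split}
\phi_\tau(x)&=e^{-\tau x}-\cos\tau x+\sin\tau x+O(e^{-\tau(1-x)}),\\
\tau^{-2}\phi_\tau''(x)&=e^{-\tau x}+\cos\tau x-\sin\tau x+O(e^{-\tau(1-x)}).
\end{split}
\end{equation}
All probing frequencies will be taken from the set $\{(j\pi)^2:j=1,2,\dots\}$.

\begin{lemma}\label{tone}
There is $C_0$ such that for each $\Omega=(j\pi)^2$ there is a motion $W_\Omega$ with a sinusoidal force $f_\Omega$, tip displacement $-\Omega^{-1}\cos\Omega t$, and $\sup_t\|W_\Omega(t)\|\le C_0$.
\end{lemma}
\begin{proof}
Let $\tau=j\pi$, so that $|\phi_\tau(1)|=2$. Take
\[
w(x,t)=-\frac{\phi_\tau(x)}{\Omega\phi_\tau(1)}\cos\Omega t,\qquad
f_\Omega(t)=\Big(m\Omega+\frac{\phi_\tau'''(1)}{\Omega\phi_\tau(1)}\Big)\cos\Omega t .
\]
The bound follows from (\ref{phi2}).
\end{proof}

Next we read the high-frequency part of the force from $y$, on a short time interval and independently of the initial state. Let $\mathcal G$ be the set of real $\psi\in C_c^\infty(\R)$ with $\int|\hat\psi(\omega)|e^{C\sqrt{|\omega|}}d\omega<\infty$ for every $C$. It is invariant under translation, differentiation and multiplication by $\sin\Omega t$. It contains nonnegative bumps with arbitrarily small support, because a compactly supported Gevrey function of order $3/2$ has Fourier transform $O(e^{-c|\omega|^{2/3}})$. For $x\in[0,1]$ put
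\[
S_j(x)=\sum_{n\ge0}\frac{\omega^{2n}x^{4n+j}}{(4n+j)!},\qquad j=0,1,2,3 .
\]
Then $S_0'=\omega^2S_3$, $S_j'=S_{j-1}$ for $j\ge1$, and $0\le S_j\le e^{\sqrt{|\omega|}}$. Any polynomial $P$ in $\omega^2$ and these series acts on $\mathcal G$ as a Fourier multiplier in time. Expanding it in powers of $\omega^2=-\partial_t^2$ gives a uniformly convergent series for $P\psi$. Hence $\operatorname{supp}P\psi\subset\operatorname{supp}\psi$. We use
\begin{gather*}
U=S_0+m\omega^2S_3,\qquad P(x)=S_1(1)U(1-x)-U(1)S_1(1-x),\\
N=P(1)=S_1(1),\qquad\Lambda=P'(0).
\end{gather*}

\begin{lemma}\label{read}
{\rm(i)} If $X$ is a motion on an interval $J$ with force $f$ and output $y$, and $\psi\in\mathcal G$ is supported in the interior of $J$, then
\begin{equation}\label{green}
\int_Jf\,N\psi\,dt=\int_Jy\,\Lambda\psi\,dt .
\end{equation}
{\rm(ii)} Let $\chi\in\mathcal G$ and $\psi_{s,\Omega}(t)=2N(\Omega)^{-1}\chi(t-s)\sin\Omega t$. Then $(N\psi_{s,\Omega})(t)-2\chi(t-s)\sin\Omega t\to0$ as $\Omega\to\infty$, uniformly in $s$ and $t$.
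\end{lemma}
\begin{proof}
(i) The function $p(x,t)=(P(x)\psi)(t)$ is smooth, has compact support in time, and satisfies
\[
p_{tt}+p_{xxxx}=0,\qquad p(0,t)=p_{xx}(1,t)=0,\qquad p_{xxx}(1,t)=mp_{tt}(1,t).
\]
For a classical motion, multiply the beam equation by $p$ and integrate by parts. This gives
\[
0=\int_J\big[w_{xxx}(1,t)p(1,t)-mw(1,t)p_{tt}(1,t)+y(t)p_x(0,t)\big]dt,
\]
which is (\ref{green}). Proposition \ref{prop} extends it to all motions.

(ii) We have $N(\omega)=(\sinh\tau+\sin\tau)/(2\tau)$ with $\tau=\sqrt{|\omega|}$. Thus $N(\Omega+\omega)/N(\Omega)$ tends to $1$ for each $\omega$ and is bounded by $Ce^{2\sqrt{|\omega|}}$. The difference in question is at most $\pi^{-1}\int|\hat\chi(\omega)|\,|N(\Omega+\omega)/N(\Omega)-1|d\omega$, which tends to zero by dominated convergence.
\end{proof}

We now define the velocity estimator. Its parameters are an amplitude $a>0$, a threshold $\mu>0$, two frequencies $\Omega_1,\Omega_2$, and a function $0\le\chi\in\mathcal G$ with integral one and support in $(-\ell,\ell)$, where $\ell<\pi/\Omega_1$. Put $s_i=i\pi/\Omega_1$ and
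\begin{gather}
\sigma_i=\frac1a\int\big(u\,N\dot\psi_{s_i,\Omega_2}-\tilde y\,\Lambda\dot\psi_{s_i,\Omega_2}\big)dt,\label{sigma}\\
\alpha_i=\frac{\Omega_1}{2\pi}(\sigma_{i+1}-\sigma_{i-1}),\qquad
\beta_i=\frac{\Omega_1}{4a}(2\sigma_i-\sigma_{i+1}-\sigma_{i-1}).\label{ab}
\end{gather}
Given a compact time interval $J$, call $i$ \emph{admissible} if $i$ is odd and $[s_{i-2},s_{i+2}]\subset J$. Define
\begin{equation}\label{rhat}
\hat r_J=\begin{cases}\alpha_i/\beta_i&\text{for the first admissible $i$ with }|\beta_i|\ge\mu,\\0&\text{if there is no such }i.\end{cases}
\end{equation}
This number depends only on $u$ and $\tilde y$ on $J$. Below, $C^2(\R)$ carries the topology of locally uniform convergence of $v$, $v'$ and $v''$.

\begin{lemma}\label{velocity}
Let $\mathcal V\subset C^2(\R)$ be a compact set of nowhere affine functions, let $\mathcal D,\mathcal Q\subset C^1[0,2]$ be compact, and let $a,\nu>0$. For every sufficiently small $h>0$ there are $\mu,\Omega_1,\chi,\Omega_2$ and $\delta>0$ with the following property. Let $J\subset[0,2]$ have length $h$. Suppose that $X$ solves (\ref{beam}) on $J$ with $u\in L^1(J)$, $v\in\mathcal V$, $d\in\mathcal D$ and $\|\nn\|_{L^2(J)}\le\delta$, and that for some $\bar q\in\mathcal Q$
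\begin{equation}\label{split}
q(t)=\bar q(t)-\frac a{\Omega_1}\cos\Omega_1t-\frac a{\Omega_2}\cos\Omega_2t,\qquad t\in J .
\end{equation}
Then $|\hat r_J-\dot{\bar q}(t)|\le\nu$ for all $t\in[0,2]$ within distance $h$ of $J$.
\end{lemma}
\begin{proof}
All error terms below are uniform in $v,d,\bar q,u,J$ and $i$.

{\bf Step 1.} We choose $h$ and $\mu$. Take $h$ so small that, for all $\bar q\in\mathcal Q$, the function $\dot{\bar q}$ varies by at most $\nu/2$ on intervals of length $2h$. Let $I_0$ be a compact interval containing the ranges of all $\bar q\in\mathcal Q$. The function $(v,p)\mapsto\max_{[p,p+\nu h/2]}|v''|$ is continuous and positive on $\mathcal V\times I_0$. Let $2\mu$ be its minimum. Fix $\kappa>0$ with
\[
2\kappa\le\mu,\qquad\kappa\big(1+\sup\nolimits_{\mathcal Q}\|\dot{\bar q}\|_\infty\big)\le\mu\nu/2 .
\]

{\bf Step 2.} We choose $\Omega_1$. Put $q_1(t)=\bar q(t)-a\Omega_1^{-1}\cos\Omega_1t$ and $\sigma_i^0=v'(q_1(s_i))$. For admissible $i$, as $\Omega_1\to\infty$,
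\[
\Omega_1\big(q_1(s_{i\pm1})-q_1(s_i)\big)=\pm\pi\dot{\bar q}(s_i)-2a+o(1).
\]
The functions $v''$ are equicontinuous on compact intervals. By the mean value theorem,
\[
\Omega_1(\sigma^0_{i\pm1}-\sigma_i^0)=v''(\bar q(s_i))\big(\pm\pi\dot{\bar q}(s_i)-2a\big)+o(1).
\]
Hence we can fix $\Omega_1$ such that the inequalities
\begin{equation}\label{abest}
|\alpha_i-v''(\bar q(s_i))\dot{\bar q}(s_i)|\le\kappa,\qquad|\beta_i-v''(\bar q(s_i))|\le\kappa
\end{equation}
hold with $\kappa/2$ in place of $\kappa$ when $\sigma^0$ is used in (\ref{ab}). Admissible points become dense in $J$ as $\Omega_1$ grows, so we may also require
\begin{equation}\label{dense}
\max_{t\in J}|v''(\bar q(t))|\le\max_{i\ \rm admissible}|v''(\bar q(s_i))|+\kappa .
\end{equation}

{\bf Step 3.} We choose $\chi$, $\Omega_2$ and $\delta$. First let $\nn=0$, and let $[s_{i-1},s_{i+1}]\subset J$. Apply (\ref{green}) with $f=u+F$ and integrate by parts:
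\[
a\sigma_i=-\int F\,N\dot\psi_{s_i,\Omega_2}dt=\int\dot F\,N\psi_{s_i,\Omega_2}dt .
\]
Here $\dot F=v'(q)(\dot q_1+a\sin\Omega_2t)+\dot d$ is uniformly bounded, and $v'(q)=v'(q_1)+O(\Omega_2^{-1})$. For fixed $\chi$ and $\Omega_2\to\infty$, Lemma \ref{read}(ii) gives
\[
a\sigma_i=\int\chi(t-s_i)\Big[2\big(v'(q_1)\dot q_1+\dot d\big)\sin\Omega_2t+av'(q_1)(1-\cos2\Omega_2t)\Big]dt+o(1).
\]
The factors multiplying $\sin\Omega_2t$ and $\cos2\Omega_2t$ range over compact subsets of $L^1$ that do not depend on $\Omega_2$. The Riemann--Lebesgue lemma holds uniformly on such sets. Therefore
\[
\sigma_i=\int\chi(t-s_i)v'(q_1(t))dt+o(1),\qquad|\sigma_i-\sigma_i^0|\le C\ell+o(1),
\]
with $C$ independent of $\chi$. Noise changes $\sigma_i$ by at most $a^{-1}\delta\sup_s\|\Lambda\dot\psi_{s,\Omega_2}\|_{L^2}$. Choosing first $\ell$ and $\chi$, then $\Omega_2$, and then $\delta$, we obtain (\ref{abest}) for the measured values (\ref{sigma}).

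{\bf Step 4.} We estimate the error. In the first case of (\ref{rhat}), (\ref{abest}) gives
\[
|\hat r_J-\dot{\bar q}(s_i)|\le\kappa(1+\|\dot{\bar q}\|_\infty)/\mu\le\nu/2 .
\]
In the second case, (\ref{abest}) and (\ref{dense}) give $\max_J|v''(\bar q)|<\mu+2\kappa\le2\mu$. By the definition of $\mu$, the interval $\bar q(J)$ is then shorter than $\nu h/2$, so $|\dot{\bar q}|\le\nu/2$ at some point of $J$. In both cases $\hat r_J$ is within $\nu/2$ of a value of $\dot{\bar q}$ on $J$. The choice of $h$ completes the proof.
\end{proof}

The controller will use this estimate in two phases. First it brakes the tip with a large gain $k$ and identifies the state from $y$. Then it guides the tip along a motion that brings the beam almost to rest. Each phase needs one lemma, proved in the Appendix. Put $A_k=A-kBB^*$, and let $\Psi_kz\in L^2(0,1)$ be the output of the motion $e^{A_kt}z$.

\begin{lemma}\label{listen}
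For every $\theta>0$ there is $C(\theta)\ge1$ such that, for every $k\ge C(\theta)$, there is a bounded linear map $\mathcal E_k:L^2(0,1)\to\HH$ with
\[
\|\mathcal E_kY-e^{A_k}z\|\le C(\theta)\|Y-\Psi_kz\|_{L^2}+\theta\|z\|,\qquad Y\in L^2(0,1),\ z\in\HH .
\]
\end{lemma}

\begin{lemma}\label{steer}
There are $C_1\ge1$ and a nondecreasing function $\varpi$ with $\varpi(0+)=0$, depending only on $m$, with the following property. For all $\xi\in\HH$ and $\theta>0$ there is a finite sum of sinusoids $u^*$ whose motion $X^*$ with $X^*(0)=\xi$ satisfies, for $s,t\in[0,1]$,
\[
\|X^*(1)\|\le\theta,\qquad\|X^*(t)\|\le C_1\|\xi\|,\qquad|B^*X^*(t)-B^*X^*(s)|\le\|\xi\|\varpi(|t-s|).
\]
\end{lemma}

We define one \emph{stage} of the controller, on $[0,2]$. Its further parameters are $R,M,\theta,k>0$ and a sampling period $h$ with $1/h\in\mathbb N$.
\begin{itemize}
\item On $[0,h)$ put $\hat r=0$. On $[lh,(l+1)h)$, $l\ge1$, let $\hat r$ be the value (\ref{rhat}) for $J=[(l-1)h,lh]$, truncated to $[-M/\sqrt m,M/\sqrt m]$.
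\item On $[0,1)$ put $X^*=0$ and $u^*=0$. At $t=1$, let $\xi$ be the point of the ball $\{\|\xi\|\le R\}$ nearest to $\mathcal E_k(\tilde y|_{(0,1)})$, where $\mathcal E_k$ comes from Lemma \ref{listen} with $\theta/R$ in place of $\theta$. On $[1,2]$ let $(X^*,u^*)$ be given by Lemma \ref{steer}, shifted by one unit of time.
\end{itemize}
The control law is
\begin{equation}\label{law}
u(t)=u^*(t)+k\big[B^*X^*(t)-\hat r(t)\big]+a\big[f_{\Omega_1}(t)+f_{\Omega_2}(t)\big].
\end{equation}

\begin{remark}\label{causal}
On each sampling interval, $u$ is a continuous function determined by the measurements taken before that interval. So the closed loop is solved interval by interval, and its solution is unique. Moreover, whatever the signal $\tilde y$ is,
\begin{equation}\label{G}
\sup_{0\le t\le2}\Big\|\int_0^te^{A(t-s)}Bu(s)ds\Big\|\le G:=(C_1+1)R+\frac{2k(C_1R+M)}m+4aC_0 .
\end{equation}
The three summands bound the contributions of the three terms in (\ref{law}). For $t\ge1$, the first contribution equals $X^*(t)-e^{A(t-1)}\xi$.
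\end{remark}

\section{Stability of the closed-loop system}\label{sec3}

We first show that one stage brings the beam arbitrarily close to rest, with an overshoot constant $C_1$ that does not depend on the accuracy.

\begin{theorem}\label{stage}
Let $\mathcal V\subset C^2(\R)$ be a compact set of nowhere affine functions, let $\mathcal D\subset C^1[0,2]$ be compact, and let $R\ge1\ge\varepsilon>0$. The parameters in (\ref{law}) and a number $\delta>0$ can be chosen so that, whenever $\|X(0)\|\le R$, $v\in\mathcal V$, $d\in\mathcal D$ and $\|\nn\|_{L^2(0,2)}\le\delta$, the closed loop has a unique solution on $[0,2]$, and
\begin{equation}\label{stageest}
\sup_{0\le t\le2}\|X(t)\|\le C_1\|X(0)\|+\varepsilon,\qquad\|X(2)\|\le\varepsilon .
\end{equation}
\end{theorem}
\begin{proof}
{\bf Step 1.} We choose the gains. Put
\[
M=C_1R+2,\quad\theta=\frac\varepsilon{5C_1},\quad C_2=C(\theta/R),\quad\eta=\frac\theta{4C_2},\quad a=\frac\eta{8C_0}.
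\]
Let $F_0$ bound $|v(p)|+\|d\|_\infty$ for $|p|\le M+1$, $v\in\mathcal V$, $d\in\mathcal D$. Fix $k\ge\max\{C_2,16F_0^2/\eta^2\}$. For any frequencies, the motion $W=a(W_{\Omega_1}+W_{\Omega_2})$ satisfies $\|W\|\le\eta/4$. Put $\bar X=X-W$ and let $\bar q$ be its tip displacement. Then (\ref{split}) holds.

Let $T^*$ be the largest $T\le2$ such that the solution exists on $[0,T]$ and $\|\bar X\|\le M$ there. Since $\|\bar X(0)\|<M$, we have $T^*>0$. On $[0,T^*]$ we have $|F|\le F_0$.

{\bf Step 2.} We choose the estimator. Put $E=\bar X-X^*$. In each of the two phases, up to time $T^*$, $E$ is a motion with $\|E\|\le2M$. Its force is $k(B^*X^*-\hat r)+F$, which is bounded by $F_1=2kM/\sqrt m+F_0$. Therefore, within one phase,
\[
|B^*E(t+s)-B^*E(t)|\le2M\|e^{-As}B-B\|+F_1s/m .
\]
Combine this with Lemma \ref{steer} and with the continuity of $\bar X$ at $t=1$. It follows that $\dot{\bar q}=B^*\bar X$ has on $[0,T^*]$ a modulus of continuity that depends only on the constants of Step 1. Extend $\bar q$ to $[0,2]$ with constant derivative after $T^*$. By the Arzel\`a--Ascoli theorem, $\bar q$ belongs to a compact set $\mathcal Q\subset C^1[0,2]$ which does not depend on $h,\mu,\Omega_1,\chi,\Omega_2$ or on the noise.

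We may therefore choose $\nu$, and then $h$, so small that
\[
k(2\nu^2+hM^2/m)\le\eta^2/8
\]
and Lemma \ref{velocity} applies with this $\mathcal Q$. Take the remaining parameters from that lemma, with $\delta\le\eta$. Since $|\dot{\bar q}|\le M/\sqrt m$, truncation does not increase the error. So, up to time $T^*$, we have $|\hat r-\dot{\bar q}|\le\nu$ for $t\ge h$ and $|\hat r-\dot{\bar q}|\le M/\sqrt m$ for $t<h$.

{\bf Step 3.} We estimate the effect of $F$ and of the velocity error. In each phase,
\[
\dot E=A_kE+Bg,\qquad g=F+k(\dot{\bar q}-\hat r).
\]
Let $Z$ be the solution of this equation that vanishes at the beginning of the phase. Then $\frac d{dt}\|Z\|^2=2(g-kB^*Z)B^*Z\le g^2/(2k)$. Hence, up to time $T^*$,
\begin{equation}\label{Z}
\|Z\|^2\le2F_0^2/k+k(2\nu^2+hM^2/m)\le\eta^2/4 .
\end{equation}

{\bf Step 4.} In the first phase $X(t)=e^{A_kt}(X(0)-W(0))+Z(t)+W(t)$. Since $e^{A_kt}$ is a contraction,
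\begin{equation}\label{phase1}
\|X(t)-e^{A_kt}X(0)\|\le\eta,\qquad\|\bar X(t)-e^{A_kt}X(0)\|\le\eta .
\end{equation}
In particular $\|\bar X\|\le R+\eta<M$, so $T^*>1$. Apply (\ref{mult}) to the motion $X(t)-e^{A_kt}X(0)$. This gives $\|\tilde y-\Psi_kX(0)\|_{L^2(0,1)}\le\sqrt5\eta+\delta\le4\eta$. The point $e^{A_k}X(0)$ lies in the ball of radius $R$, and projection onto that ball is a contraction. By Lemma \ref{listen},
\begin{equation}\label{xi}
\|\xi-e^{A_k}X(0)\|\le4C_2\eta+\theta=2\theta .
\end{equation}

{\bf Step 5.} The second phase starts with $\|E(1)\|\le2\theta+\eta$, by (\ref{phase1}) and (\ref{xi}). Using (\ref{Z}) and $\eta\le\theta/4$, we get on $[1,T^*]$
\[
\|X-X^*\|\le2\theta+\eta+\eta/2+\eta/4\le3\theta .
\]
Since $\|\xi\|\le\|X(0)\|+2\theta$, Lemma \ref{steer} gives
\[
\|X(t)\|\le C_1(\|X(0)\|+2\theta)+3\theta\le C_1\|X(0)\|+\varepsilon .
\]
Thus $\|\bar X\|<M$ on $[0,T^*]$, which forces $T^*=2$. Finally $\|X(2)\|\le4\theta\le\varepsilon$.
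\end{proof}

\begin{remark}\label{periodic}
Repeat this stage periodically. If $\|X(0)\|\le R$, $v\in\mathcal V$, $d(2j+\cdot)\in\mathcal D$ for all $j$, and the noise has norm at most $\delta$ on each period, then $\|X(t)\|\le(C_1+1)\varepsilon$ for all $t\ge2$. No growth condition on $v$ is needed here, so cubic springs are included. For affine $v$, by contrast, Theorem \ref{neg} gives a lower bound on the worst-case residual that holds for every controller, even without noise.
\end{remark}

We now remove the bounds on the data and obtain convergence.

\begin{theorem}\label{main}
Let $\mathcal V$ be a countable union of compact subsets of $C^2(\R)$ consisting of nowhere affine functions. Let $\rho:[0,\infty)\to(0,\infty)$ be nonincreasing. There are a controller and numbers $\delta_j>0$, depending only on $m$, $\mathcal V$ and $\rho$, with the following property. Suppose that $X(0)\in\HH$, $v\in\mathcal V$, that for some $L>0$ and $\alpha\in(0,1]$
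\begin{equation}\label{growth}
|v(p)|\le L(1+|p|)\quad(p\in\R),\qquad\|d\|_{C^{1,\alpha}[t,t+2]}\le Le^{Lt}\quad(t\ge0),
\end{equation}
and that
\begin{equation}\label{noise}
\|\nn\|_{L^2(2j,2j+2)}\le\delta_j,\qquad j=0,1,\dots.
\end{equation}
Then the closed loop has a unique global solution, $u$ is piecewise continuous, and there is $t_0<\infty$ such that
\begin{equation}\label{decay}
\int_0^1\big(|w_t(x,t)|^2+|w_{xx}(x,t)|^2\big)dx+m|w_t(1,t)|^2\le\rho(t)^2,\qquad t\ge t_0 .
\end{equation}
\end{theorem}
\begin{proof}
Write $\mathcal V$ as an increasing union of compact sets $\mathcal V_j$, $j\ge0$. Let $\mathcal D_j$ be the closed ball of radius $e^{j^2}$ in $C^{1,1/(j+1)}[0,2]$. It is compact in $C^1[0,2]$. Define recursively
\[
\varepsilon_j=\frac{\min\{1,\rho(2j+4)\}}{C_1+1},\qquad R_j=e^{j^2}\Big(1+\sum_{i<j}G_i\Big),
\]
where $G_i$ is the constant (\ref{G}) of the stage given by Theorem \ref{stage} for $(\mathcal V_i,\mathcal D_i,R_i,\varepsilon_i)$. Let $\delta_j$ be the noise tolerance of stage $j$, and run this stage on $[2j,2j+2]$.

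By Remark \ref{causal} and the linear growth of $v$, there is a unique global solution. The bound (\ref{G}) holds whether or not the hypotheses of Theorem \ref{stage} are met. So for $t\le2j$,
\[
\|X(t)\|\le\|X(0)\|+\sum_{i<j}G_i+\frac L{\sqrt m}\int_0^t\big(1+e^{Ls}+\|X(s)\|\big)ds .
\]
Gronwall's inequality gives $\|X(2j)\|\le Ce^{Cj}(1+\sum_{i<j}G_i)$, where $C$ depends only on $\|X(0)\|$, $L$ and $m$. Hence there is $j_0$ such that for all $j\ge j_0$
\[
\|X(2j)\|\le R_j,\qquad v\in\mathcal V_j,\qquad d(2j+\cdot)\in\mathcal D_j .
\]
For these $j$, (\ref{stageest}) gives $\|X(2j+2)\|\le\varepsilon_j$. Applied to the next stage, it gives for $2j+2\le t\le2j+4$
\[
\|X(t)\|\le C_1\varepsilon_j+\varepsilon_{j+1}\le\rho(2j+4)\le\rho(t).
\]
This is (\ref{decay}) with $t_0=2j_0+2$.
\end{proof}

\begin{remark}
One may take for $\mathcal V$ all non-affine $v$ whose derivative extends to a bounded holomorphic function on some strip around $\R$. Indeed, the conditions $|v(0)|\le j$, $|v'(z)|\le j$ for $|{\rm Im}\,z|<1/j$, and $\max_{[0,1]}|v''|\ge1/j$ define compact sets by Montel's theorem. Take also $\rho(t)=e^{-t^2}$. Then a single controller gives faster than exponential decay for $\cos$, $\tanh$, $\arctan$, and every non-affine linear combination of their shifts, their dilations and affine functions. The stiffness of $v$ may have any size and either sign, and $v''$ may vanish at the origin.
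\end{remark}

\section{Necessity of the assumptions}\label{sec4}

In this section the controller is arbitrary and may depend on $v$. We assume only that, for the data considered, the closed loop has exactly one solution on every interval $[0,T]$. We write $C_b^\infty$ for the smooth functions on $[0,\infty)$ that are bounded together with each derivative.

\begin{theorem}\label{neg}
Let $v\in C^2(\R)$. There are $\varepsilon_0>0$ and constants $L_0,L_1,\dots$, depending only on $v$ and $m$, with the following property. For every controller and every $0<\varepsilon\le\varepsilon_0$, in each case below there are $X(0)\in\HH$ and data $d,\nn$ of the stated kind with $\limsup_{t\to\infty}\|X(t)\|\ge\varepsilon/4$.
\begin{itemize}
\item[\rm(i)] For any $v$: $\nn=0$, and $d\in C^1$ with $|d^{(i)}|\le L_i\varepsilon$ for $i=0,1$.
\item[\rm(ii)] For affine $v$: $\nn=0$, and $d\in C_b^\infty$ with $|d^{(i)}|\le L_i\varepsilon$ for all $i$.
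\item[\rm(iii)] For $v$ affine near $0$, and any given $\delta_j>0$: $\nn$ satisfies (\ref{noise}), and $d$ is as in {\rm(ii)}.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf Step 1.} We construct a motion $\Xi$ that the controller cannot see. In cases (i) and (ii), let $\Xi$ have displacement $e^{\lambda t}\varphi(x)/\varphi(1)$, with $\lambda,\varphi$ from (\ref{zero}). In case (iii) we need a smooth motion that equals this one for $t\ge1$ and vanishes for $t\le0$. Take a nonzero $0\le\chi\in\mathcal G$ supported in $(0,1)$ and put
\[
w^\chi(x,\cdot)=\big[S_1(1)S_2(x)-S_0(1)S_3(x)\big]\chi,\qquad
w(x,t)=\int_0^\infty e^{\lambda s}w^\chi(x,t-s)ds .
\]
Both functions are smooth, vanish for $t\le0$, and satisfy the first two lines of (\ref{beam}). For $t\ge1$, termwise integration by parts gives
\[
w(x,t)=e^{\lambda t}\big[S_1(1)S_2(x)-S_0(1)S_3(x)\big]_{\omega^2=-\lambda^2}\int e^{-\lambda s}\chi(s)ds .
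\]
At $\omega^2=-\lambda^2$ we have $S_3=\varphi/(4\gamma^3)$, by comparison of Cauchy data. Hence $S_1(1)=0$ and $S_0(1)=\cosh\gamma\cos\gamma\ne0$. So a multiple of $w$ is the required motion.

Let $\zeta$, $g$ and $y_\Xi$ be the tip displacement, force and output of $\Xi$. In all cases $\zeta(t)=e^{\lambda t}$ for $t\ge1$, and each derivative of $\zeta$ and $g$ is $O(e^{\lambda t})$ on $\R$. The output $y_\Xi$ is zero in cases (i) and (ii), and is supported in $[0,1]$ in case (iii). Take $\varepsilon_0\le1$, and in case (iii) so small that $v$ is affine on $[-2\varepsilon_0,2\varepsilon_0]$.

{\bf Step 2.} Suppose that $\limsup\|X\|<\varepsilon/4$ for all data of the stated kind, with the constants $L_i$ found below. We construct closed-loop solutions $X^j$, with tip displacements $q^j$ and data $(d^j,\nn^j)$, and times $T_j$. Start with zero initial state, $d^0=\nn^0=0$ and $T_0=0$.

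Given $X^j$, choose an even integer $S>T_j+1$ such that $\|X^j(t)\|\le\varepsilon/4$ for $t\ge S$. For $T>S+1$ put $c=\varepsilon e^{-\lambda(T-S)}$ and $\nn^{j+1}=\nn^j-cy_\Xi(\cdot-S)$. On $[0,T]$ put
\begin{gather*}
X^{j+1}=X^j+c\,\Xi(\cdot-S),\qquad d^{j+1}=d^j+\Delta_j,\\
\Delta_j=cg(\cdot-S)+v(q^j)-v\big(q^j+c\zeta(\cdot-S)\big).
\end{gather*}
The measured signal on $[0,T]$ is unchanged, hence so is the control. Thus $X^{j+1}$ is the closed-loop solution on $[0,T]$ for the new data. Fix $T=T_{j+1}$ so large that
\begin{equation}\label{small}
\sup_{[0,S]}\|X^{j+1}-X^j\|\le2^{-j-2}\varepsilon,\qquad\|\Delta_j\|_{C^1[0,S]}\le2^{-j}\varepsilon,\qquad\sup_{[0,T]}|c\zeta(\cdot-S)|\le\varepsilon,
\end{equation}
and, in case (iii), so that $\nn^{j+1}$ satisfies (\ref{noise}).

It remains to extend $\Delta_j$ beyond $T$. In case (i), $|\Delta_j|+|\dot\Delta_j|\le C\varepsilon e^{\lambda(t-T)}$ on $[S,T]$, where $C$ depends only on $m$ and $\|v\|_{C^2[-2,2]}$. Continue $\Delta_j$ by its tangent line at $T$. In cases (ii) and (iii), $\Delta_j=c\,(g-v'(0)\zeta)(\cdot-S)$ on $[0,T]$, and we continue it by this formula. In all cases multiply the result by a translate of a fixed smooth cutoff, equal to $1$ for $t\le T$ and to $0$ for $t\ge T+1$. Then
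\[
|\Delta_j^{(i)}(t)|\le C_i\varepsilon e^{\lambda(t-T_{j+1})}\mathbf 1_{\{t\le T_{j+1}+1\}} .
\]
In cases (ii) and (iii) this holds for all $i$ and $t$. In case (i) it holds for $i\le1$ and $t\ge S$, and (\ref{small}) covers $t\le S$. Since $T_{j+1}\ge T_j+1$, we get $\sum_j|\Delta_j^{(i)}|\le L_i\varepsilon$, with $L_i$ depending only on $v$ and $m$. So the new data are of the stated kind. We continue $X^{j+1}$ as their closed-loop solution.

{\bf Step 3.} The sequences $X^j,d^j,\nn^j$ converge on bounded intervals to limits $X,d,\nn$, with $d,\nn$ of the stated kind. On $[0,T_j]$, neither the measured signal nor the control changes after step $j$. Hence $X$ is a closed-loop solution. By (\ref{small}), its tip displacement satisfies
\[
|q(T_{j+1})|\ge\varepsilon-|q^j(T_{j+1})|-\sum_{i>j}2^{-i-2}\varepsilon\ge\varepsilon/2
\]
for every $j$. This contradicts the supposition of Step 2.
\end{proof}

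For $p\in\R$, let $X_p=(p\,x^2(3-x)/2,0,0)$ be the static state with tip displacement $p$.

\begin{corollary}\label{iff}
Let $v\in C^2(\R)$ have linear growth. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $v$ is nowhere affine.
\item[\rm(b)] For every $p\in\R$ there are a controller and numbers $\delta_j>0$ such that $X(t)\to X_p$ for all $X(0)\in\HH$, all $d\in C_b^\infty$ and all noises satisfying (\ref{noise}).
\end{itemize}
If $v$ is also real analytic and $\nn=0$, then a controller achieving $X(t)\to0$ for all $X(0)\in\HH$ and $d\in C_b^\infty$ exists if and only if $v$ is not affine.
\end{corollary}
\begin{proof}
The difference $X-X_p$ solves (\ref{beam}) with control $u-3p$, output $y-3p$ and nonlinearity $v(p+\cdot)$. So (a) implies (b) by Theorem \ref{main}. If $v$ is affine near $p$, then (b) fails by Theorem \ref{neg}(iii). An analytic function is either affine or nowhere affine, so the last claim follows from Theorems \ref{main} and \ref{neg}(ii).
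\end{proof}

\section{Concluding remarks}\label{sec5}

For a $C^2$ tip force of linear growth, Corollary \ref{iff} determines when the root strain alone allows the beam to be regulated under arbitrary smooth matched disturbances. The deciding property is the nonlinearity of the internal uncertainty, which the zero dynamics do not reflect.

The construction shows what is possible in principle, and it has a cost. The probing forces are large, although the motions they cause have small energy. In Theorem \ref{main} we claim no uniform bound on $u$ and no uniform lower bound on $\delta_j$. The transient before $t_0$ may be large, so (\ref{decay}) asserts convergence and not Lyapunov stability. The parameters are chosen by compactness, and the beam and tip mass must be known exactly. Quantitative tuning rules, and uncertainties that depend on more than the tip displacement, remain open.

\section{Appendix}\label{app}

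Here we prove Lemmas \ref{listen} and \ref{steer}, which concern the beam with $F=0$. We use the following form of Ingham's inequality \cite{Haraux}. If $(\lambda_n)_{n\in\mathbb Z}$ is a strictly increasing real sequence with $\lambda_{n+1}-\lambda_n\to\infty$ as $|n|\to\infty$, then there is $c>0$ such that
\begin{equation}\label{ingham}
\int_0^1\Big|\sum_nc_ne^{i\lambda_nt}\Big|^2dt\ge c\sum_n|c_n|^2
\end{equation}
for all summable sequences $(c_n)$.

\begin{proof}[Proof of Lemma \ref{listen}]
{\bf Step 1.} We show that for some $C\ge1$ and all $k\ge C$,
\begin{equation}\label{obs}
\|e^{A_k}z\|^2\le C^2\|\Psi_kz\|^2+\theta^2\|z\|^2,\qquad z\in\HH .
\end{equation}
Otherwise there are $k_j\to\infty$ and motions $X_j(t)=e^{A_{k_j}t}z_j$ with $\|z_j\|=1$, $\|X_j(1)\|\ge\theta$, and outputs $y_j\to0$ in $L^2(0,1)$. The energy identity shows that $\|X_j\|$ is nonincreasing and that $2k_j\int_0^1\dot q_j^2dt\le1$.

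The displacements $w_j$ are bounded in $H^2$ and uniformly Lipschitz in time with values in $L^2$. So a subsequence converges in $C([0,1];C^1[0,1])$. Its limit $w$ is bounded in $H^2$ and satisfies $w(0,t)=w_x(0,t)=0$ and $w(1,t)=q_0$, a constant. Testing the beam equation with $\sin n\pi x$ gives, in the sense of distributions,
\[
\Big(\frac{d^2}{dt^2}+n^4\pi^4\Big)\int_0^1w_j\sin n\pi x\,dx=-n\pi y_j-(-1)^nn^3\pi^3q_j .
\]
In the limit, $c_n(t)=\int_0^1(w-q_0x)\sin n\pi x\,dx$ solves $\ddot c_n+n^4\pi^4c_n=0$. Thus $c_n=r_n\cos(n^2\pi^2t+\vartheta_n)$. As $w-q_0x$ is bounded in $H^2\cap H_0^1$, the sum $\sum n^4c_n(t)^2$ is bounded. Integration in $t$ gives $\sum n^4r_n^2<\infty$. Hence
\[
0=w_x(0,t)=q_0+2\sum_{n\ge1}n\pi r_n\cos(n^2\pi^2t+\vartheta_n),\qquad0\le t\le1,
\]
with absolute convergence. By (\ref{ingham}), $q_0$ and all $r_n$ vanish, so $w=0$.

The terms $I(0)$ and $I(1)$ in (\ref{mult}) for $X_j$ therefore tend to zero. Since $y_j\to0$ and $\dot q_j\to0$ in $L^2$, (\ref{mult}) gives $\int_0^1\|X_j\|^2dt\to0$. This contradicts $\|X_j(t)\|\ge\theta$.

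{\bf Step 2.} Given $Y$, let $\hat z$ minimize $C^2\|\Psi_kz-Y\|^2+\theta^2\|z\|^2$, and put $\mathcal E_kY=e^{A_k}\hat z$. The pair $(C\Psi_k\hat z,\theta\hat z)$ is the orthogonal projection of $(CY,0)$ onto the closed subspace $\{(C\Psi_kz,\theta z):z\in\HH\}$. So $\mathcal E_k$ is bounded and linear, and for every $z$,
\[
C^2\|\Psi_k(\hat z-z)\|^2+\theta^2\|\hat z-z\|^2\le C^2\|Y-\Psi_kz\|^2+\theta^2\|z\|^2 .
\]
Applying (\ref{obs}) to $\hat z-z$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{steer}]
{\bf Step 1.} We describe the spectrum of $A$ on the complexification of $\HH$. Zero is not an eigenvalue. By (\ref{phi1}), the eigenvalues are $\pm i\tau_n^2$, where $\tau_1<\tau_2<\cdots$ are the positive roots of
\begin{equation}\label{char}
1+\cosh\tau\cos\tau=m\tau(\cosh\tau\sin\tau-\sinh\tau\cos\tau).
\end{equation}
They are simple, with eigenvectors $(\phi_\tau,\pm i\tau^2\phi_\tau,\pm i\tau^2\phi_\tau(1))$. The two sides of (\ref{char}) cannot both vanish, because
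\[
(\cosh\tau\sin\tau-\sinh\tau\cos\tau)^2+2\sinh\tau\sin\tau\,(1+\cosh\tau\cos\tau)=(\sinh\tau+\sin\tau)^2>0 .
\]
So $\phi_{\tau_n}(1)\ne0$. For large $\tau$, (\ref{char}) reads $\sin\tau-\cos\tau=O(\tau^{-1})$, and the derivative of the error is also $O(\tau^{-1})$. Hence $\tau_n=(n+n_0+\frac14)\pi+O(n^{-1})$ for some integer $n_0$. Then (\ref{phi1}) and (\ref{char}) give $|\phi_{\tau_n}(1)|\asymp n^{-1}$, and by (\ref{phi2}) the eigenvectors have norm $\asymp\tau_n^2$.

We obtain an orthonormal basis $(\Phi_n)_{n\ne0}$ with $A\Phi_n=i\omega_n\Phi_n$, $\omega_{\pm n}=\pm\tau_n^2$ and $\Phi_{-n}=\overline{\Phi_n}$. Its phases can be chosen so that
\[
b_n:=\langle B,\Phi_n\rangle>0,\qquad b_n\asymp|n|^{-1},\qquad|\omega_n-\omega_l|\ge c|n-l|(|n|+|l|).
\]

{\bf Step 2.} For a finite sum $z=\sum z_n\Phi_n$ put $u_z(t)=\sum z_nb_n^{-1}e^{i\omega_nt}$. This function is real when $z$ is real. We have
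\begin{equation}\label{K}
\int_0^te^{-As}Bu_z(s)ds=tz+K(t)z,
\end{equation}
where the matrix of $K(t)$ has zero diagonal and, for $l\ne n$,
\[
K_{ln}(t)=\frac{b_l}{b_n}\int_0^te^{i(\omega_n-\omega_l)s}ds,\qquad|K_{ln}(t)|\le\frac C{|l|\,|n-l|}.
\]
This majorant is square summable. So $K(t)$ is a Hilbert--Schmidt operator, and it is norm continuous in $t$ by dominated convergence. By (\ref{K}) it preserves real vectors.

We claim that ${\rm Id}+K(1)$ is invertible. Let $\zeta=\sum\zeta_l\Phi_l$ be orthogonal to its range. By (\ref{K}), the absolutely convergent series $\langle e^{As}\zeta,B\rangle=\sum b_l\zeta_le^{i\omega_ls}$ is orthogonal in $L^2(0,1)$ to every $e^{i\omega_ns}$. It is thus orthogonal to itself, and (\ref{ingham}) gives $\zeta=0$. The claim follows from the Fredholm alternative.

{\bf Step 3.} Let $z^\infty=-({\rm Id}+K(1))^{-1}\xi$. Let $z$ be the first symmetric partial sum of its expansion for which $\|\xi+z+K(1)z\|\le\theta$, and put $u^*=u_z$. Then $\|z\|\le\|z^\infty\|\le C\|\xi\|$, and
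\[
X^*(t)=e^{At}\big(\xi+tz+K(t)z\big).
\]
This gives the first two estimates of the lemma. The third holds because $t\mapsto B^*e^{At}$ and $t\mapsto K(t)$ are uniformly continuous in norm on $[0,1]$.
\end{proof}

\end{document}
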